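# Approximate causal order from generic orientation in linear Gaussian models with arbitrarily many hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear Gaussian system of $D$ variables, each influenced by all earlier ones, of which an arbitrary subset of size $d$ is observed. We assume that the coefficient vectors are independent isotropic Gaussians whose entries have variance of order $1/D$. The noise variances are of order one, and those of the observed variables are drawn from bounded densities. Given $n\ge CD$ samples, a polynomial-time method recovers the causal order of the observed variables from their covariance matrix, with high probability for large $d$, and misplaces no variable by more than $O(\log d)$ positions. The number of hidden variables is unrestricted, and the logarithmic error is optimal. From the correlation matrix alone, the method achieves the same accuracy up to reversal of the whole order. The reversal can be resolved if $D\ll d^3$, and in some models it cannot be resolved if $D\gg d^3$.

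## 1 Introduction and general model

Inferring a causal order from observations is particularly hard when the relations are linear, the noise is Gaussian and the graph is complete. Every order of the variables then explains the distribution equally well, and there are no conditional independences to exploit [1]. Hidden common causes add further ambiguity. We consider this situation, with structural equations

$$X_i=\langle \mathbf a_i,(X_1,\dots,X_{i-1})\rangle+E_i,\qquad i=1,\dots,D, \tag{1}$$

where the $E_i\sim N(0,w_i)$ are independent. Only the variables in a fixed set $O\subset\{1,\dots,D\}$ of size $d$ are observed, and they are presented in random order. The others may be confounders or mediators. Neither $D$ nor $O$ is known.

Janzing and Schölkopf [2] proposed that a vector of causal coefficients should have *generic orientation* relative to the covariance matrix of the causes. They used this principle to estimate scalar confounding between a given set of causes and a given target. Later work treats multivariate confounding [3] and consistent estimation in high dimension [4], again with known roles of cause and effect. The related trace method [5, 6] decides the direction between two given blocks of variables.

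Whole causal orders are usually identified by other assumptions, such as non-Gaussian noise [7] or equal noise variances without hidden variables [8]. Closest to our setting is work on randomly drawn coefficients. Reisach et al. [9] observed that such models can often be sorted approximately by coefficients of determination, and analyzed this for chains. Ormaniec et al. [10] proved partial identifiability for standardized forests with large coefficients and equal noise variances. Both assume that all variables are observed. Jahn and Janzing [11] allow confounding and use independent random coefficients to justify a score that can falsify causal statements.

We show that generic orientation, imposed on every equation of (1) and combined with some variability of the noise levels, determines the causal order up to a logarithmic displacement. This holds even when the observed variables form an arbitrarily small part of the system. To our knowledge, no earlier published result gives such a guarantee for Gaussian data. The analysis also shows what happens to the order when variables are normalized, a step whose effect on the principle was left without theory in [2].

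Section 2 states the assumptions and results. Section 3 introduces the parameters that govern the correlations, and Section 4 describes the method. All proofs are in Section 5.

## 2 Ordering variables by the principle of generic orientation

### 2.1 Intuitive idea and background

Let $\Sigma$ be the covariance matrix of all $D$ variables and $\Sigma_i$ its leading $i\times i$ block. For $j<k$, the covariance $\Sigma_{jk}$ is the inner product of $\mathbf a_k$ with the $j$th column of $\Sigma_{k-1}$. If $\mathbf a_k$ is isotropic, the typical size of this product depends only on the length of that column. Appending the new entry therefore multiplies the expected squared lengths of *all* columns by the same factor. This happens whether or not $X_k$ is observed.

It follows that the squared correlation of $X_j$ and $X_k$ has typical size $x_jy_k/D$. The factor $x_j$ describes the earlier variable as a cause, and $y_k$ describes the later one as an effect. Hidden variables change these factors but preserve the product form.

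Now take four variables $1<2<3<4$ and multiply the typical sizes along each of their three pairings. The pairings $13|24$ and $14|23$ both give $x_1x_2y_3y_4$, while $12|34$ gives $x_1y_2x_3y_4$. Unless $x_2/y_2=x_3/y_3$, the exceptional pairing separates the two early variables from the two late ones.

Such differences of products are called *tetrads* and are a classical tool for latent variable models [1]. Here they concern the variances of the correlations under the generating model. Each correlation is a single random draw, however large the sample, so these variances must first be estimated by pooling.

### 2.2 The generating model

Fix a constant $\Lambda$.

**Postulate 1 (generic orientation of all mechanisms).**

(I) The pairs $(v_i,w_i)\in[1/\Lambda,\Lambda]^2$ are independent. Given these pairs, the vectors $\mathbf a_i$ are independent and $\mathbf a_i\sim N(0,\frac{v_i}{D}I_{i-1})$.

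(II) For each $i\in O$, the law of $(v_i,w_i)$ has a density bounded by $\Lambda$ with respect to $\nu_i\otimes\text{Lebesgue}$, for some probability measure $\nu_i$.

Part (I) is the Gaussian form of the rotation-invariant model of [2], as used in [3, 4]. Part (II) holds, for instance, if the $v_i$ are arbitrary numbers and the observed $w_i$ are uniform on $[1,2]$. The distributions are unknown and may differ between variables. Hidden variables may have arbitrary deterministic $(v_i,w_i)$.

Some condition like (II) is necessary. Take $v_i=w_i=D/\chi^2_{D+i}$, independently. With probability tending to one, all these values lie in $[1/3,2]$. By the Bartlett decomposition, $\Sigma^{-1}$ is then a Wishart matrix whose law is the same for all orders. This is the score-equivalent prior of Geiger and Heckerman [12].

### 2.3 What the postulate identifies

Let $\hat\Sigma$ and $\hat R$ be the empirical covariance and correlation matrices of $n$ independent samples, computed with the known mean zero. An algorithm sees only their entries in $O\times O$. We allow $n=\infty$, meaning the population matrices $\Sigma$ and $R$.

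Let $r(i)$ be the rank of $i$ in $O$. For an estimated ranking $\hat r$, put

$$\operatorname{err}(\hat r)=\max_{i\in O}|\hat r(i)-r(i)|,\qquad \operatorname{err}_\pm(\hat r)=\min\{\operatorname{err}(\hat r),\operatorname{err}(d+1-\hat r)\}.$$

Constants $c,C>0$ depend only on $\Lambda$ and on any subscripts. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over $D\ge d$, $O$, the admissible $n$ and the distributions in Postulate 1. The algorithms know $\Lambda$ but not $D$.

**Theorem 1 (order up to reversal).** *Assume Postulate 1 and $n\ge CD$. Algorithm 1 computes from $\hat R$, in time polynomial in $d$, a ranking with $\operatorname{err}_\pm(\hat r)\le C\log d$ w.h.p.*

**Theorem 2 (direction).** *Under the same assumptions, a ranking with $\operatorname{err}(\hat r)\le C\log d$ can be computed in polynomial time, with probability tending to one,*

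*(a) from $\hat\Sigma$, for every $D\ge d$;*

*(b) from $\hat R$, if $D=o(d^3)$.*

In particular, cause and effect are then told apart for all but $O(d\log d)$ of the $\binom d2$ observed pairs. Neither the logarithm nor the exponent three can be improved.

**Theorem 3 (limits).** *There are absolute constants $\Lambda$ and $c>0$ with the following properties.*

*(a) For all large $d$ and every $D\ge d$, some model satisfying Postulate 1 admits no estimator based on the population covariance matrix that achieves $\operatorname{err}_\pm\le c\log d$ with probability above $1/2$.*

*(b) If $D/d^3\to\infty$, there are models satisfying Postulate 1 in which every estimator based on the population correlation matrix achieves $\operatorname{err}\le d/3$ with probability at most $1/2+o(1)$.*

When most variables are observed, the order also yields the causal coefficients.

**Corollary 1.** *Under the assumptions of Theorem 1, one can compute from $\hat\Sigma$ vectors $\tilde{\mathbf a}_i$, supported on $O$, such that w.h.p.*

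$$\max_{i\in O}\|\tilde{\mathbf a}_i-\mathbf a_i\|^2\le C\Big(\frac{D-d+\log d}{D}+\frac dn\Big).$$

## 3 Characterizing each variable by two parameters

In this section and in Sections 5.1–5.3, expectations are conditional on all pairs $(v_i,w_i)$. Define

$$\tau_m(i)=\tfrac1D\,\mathbf E\operatorname{tr}\Sigma_{i-1}^m,\qquad S_i=\mathbf E\Sigma_{ii}=w_i+v_i\tau_1(i),$$

$$\Pi_i=\prod_{l<i}\Big(1+\frac{v_l}D\Big),\qquad H_i=\sum_{l<i}\frac{v_lS_l}{D\,\Pi_l}.$$

**Definition 1 (cause and effect factors).** The two factors of $X_i$ and their ratio are

$$x_i=\frac{S_i^2+v_i\tau_2(i)}{\Pi_iS_i},\qquad y_i=\frac{\Pi_iv_i}{S_i},\qquad z_i=\frac{x_i}{y_i}.$$

For products of three correlations we also need

$$\gamma_i=\frac{S_i^3+2v_iS_i\tau_2(i)+v_i\tau_3(i)}{\Pi_i\,(S_i^2+v_i\tau_2(i))}-H_i,\qquad \gamma_i'=H_i+\frac{S_i}{\Pi_i}.$$

**Lemma 1 (pairs and triangles).** *We have $S_i,x_i,y_i\in[c,C]$. The quantities $\Pi_i$, $H_i$ and $\tau_m(i)$, $m\le3$, are bounded and change by $O(1/D)$ when $i$ increases by one. For $j<k<l$,*

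$$D\,\mathbf E\Sigma_{jk}^2=v_k\,\mathbf E(\Sigma_{k-1}^2)_{jj}=S_jS_k\,x_jy_k+O(D^{-1/2}), \tag{2}$$

$$D^2\,\mathbf E[\Sigma_{jk}\Sigma_{jl}\Sigma_{kl}]=S_jS_kS_l\,x_jy_ky_l\,(\gamma_j+\gamma'_k)+O(D^{-1/2}). \tag{3}$$

The definitions give $\gamma_j+\gamma_k'\ge c$ for $j<k$, and

$$S_i=\Pi_ix_i-\frac{\tau_2(i)}{\Pi_i}\,y_i,\qquad v_i=\frac{S_iy_i}{\Pi_i}. \tag{4}$$

Together with Lemma 1, this implies

$$|\gamma_i-\gamma_j|\le C\big(|x_i-x_j|+|y_i-y_j|+|i-j|/D\big). \tag{5}$$

An *interval* is a set of observed variables with consecutive ranks. Part (II) of the postulate enters only through the following fact.

**Lemma 2 (spread).** *For every $\varepsilon>0$, w.h.p. all intervals $I$ with $|I|\ge C_\varepsilon\log d$, all $t\in\mathbb R$ and all $s\ge\varepsilon$ satisfy*

$$\#\{i\in I:|z_i-t|\le s\}\le Cs|I|,\qquad \#\{i\in I:|\gamma_i-t|\le s\}\le Cs^{1/3}|I|.$$

## 4 Description of the method

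### 4.1 Ordering by tetrads

Let $Z$ have zero diagonal and off-diagonal entries $|\hat R_{jk}|$, divided by their mean. Write $Z_U$ for its restriction to $U\times U$.

**Procedure Order$(U,s)$**, with $u=|U|$:

1. Let $P$ project onto the eigenvectors of $Z_U$ whose eigenvalues have modulus at least $s^3u$. Set $\hat K=Z_UP$.
2. Let $G_{jk}$ be the fraction of pairs $(l,l')\in U^2$ with $|\hat K_{jl}\hat K_{kl'}-\hat K_{jl'}\hat K_{kl}|\le s$.
3. Sort $U$ by the entries of a top eigenvector of the matrix $(G_{jk}-\frac13)$.

Step 1 is singular value thresholding [13], and step 3 is a form of spectral seriation [14]. To reach logarithmic accuracy, we repeat the procedure on shrinking windows, an idea from noisy sorting [15, 16].

**Procedure Refine$(\hat r,m,s)$**, for a map $\hat r:O\to\{1,\dots,d\}$ that need not be injective:

1. Cover $\{1,\dots,d\}$ by windows $W$ of $100m$ consecutive integers, starting at $1,1+50m,\dots$, with the last window shifted to end at $d$.
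2. For each $W$, let $U=\hat r^{-1}(W)$ and $o_W=\#\{l:\hat r(l)<\min W\}$. Let $\hat\rho_W$ be the output of Order$(U,s)$ or its reversal, whichever makes $\sum_{l\in U}|o_W+\hat\rho_W(l)-\hat r(l)|$ smaller.
3. For each $k$, choose a window containing $[\hat r(k)-2m,\hat r(k)+2m]\cap\{1,\dots,d\}$. Return $o_W+\hat\rho_W(k)$, clipped to $[\hat r(k)-m,\hat r(k)+m]$.

**Algorithm 1 (causal order up to reversal).** The constants $s_1,s_2,C_0$ are fixed in Section 5.2.

1. Set $\hat r=\text{Order}(O,s_2)$ and $m=\lfloor d/500\rfloor$.
2. While $m\ge C_0\log d$, replace $\hat r$ by $\text{Refine}(\text{Refine}(\hat r,m,s_1),2m,s_2)$ and $m$ by $\lfloor m/2\rfloor$.
3. Sort the variables by $\hat r$.

### 4.2 Choosing the direction

Given a ranking, let $F_0$ and $F_1$ be its first and last fifths. For the other variables, set

$$\hat x_j=\frac{\operatorname{mean}_{l\in F_1}\hat R_{jl}^2}{\operatorname{mean}_{k\in F_0,\,l\in F_1}\hat R_{kl}^2},\qquad \hat y_j=\frac{\operatorname{mean}_{k\in F_0}\hat R_{kj}^2}{\operatorname{mean}_{k\in F_0,\,l\in F_1}\hat R_{kl}^2}.$$

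We compute one of the following scores for the output of Algorithm 1 and for its reversal, and keep the ranking with the larger score. The constants $M$ and $h$ are fixed in Section 5.3.

**Score from covariances.** Divide the middle fifth into $M$ consecutive parts of equal size, up to rounding. Let $\Gamma$ be the average over these parts of the empirical covariance between $\hat x_j/\hat y_j$ and $\hat\Sigma_{jj}/\hat y_j$.

**Score from correlations.** Let $\psi_1,\psi_2,\psi_3$ be tent functions of height one and half-width $0.05$, centered at $0.3$, $0.5$ and $0.7$. Write $\psi_a(j)$ for $\psi_a(\hat r(j)/d)$, and set

$$t_j=\sum_{k,l}\psi_2(k)\psi_3(l)\hat R_{jk}\hat R_{jl}\hat R_{kl}.$$

Let $\chi$ range over the partition of unity on $\mathbb R^3$ given by products of tent functions with mesh $h$. Define

$$\Delta=\sum_\chi\Bigg|\sum_j\chi\Big(\frac{\hat r(j)}d,\hat x_j,\hat y_j\Big)\,\psi_1(j)\Big(\frac{t_j}{\sum_i\psi_1(i)t_i}-\frac{\hat x_j}{\sum_i\psi_1(i)\hat x_i}\Big)\Bigg|.$$

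The motivation is (3). The last variable of a triangle enters only through its effect factor, whereas the first enters through both its cause factor and $\gamma_j$.

### 4.3 Remark on normalization

Postulate 1 refers to particular units for the variables. Theorem 2(a) needs data in these units, up to a common factor. Theorems 1 and 2(b) hold in arbitrary unknown units.

At the accuracy $O(\log d)$, normalization can therefore destroy only one bit of the order, namely its direction. Theorems 2(b) and 3(b) place the loss of this bit, in the worst case, at $D\asymp d^3$. The same threshold separates Wishart matrices from Gaussian symmetric matrices [17, 18]. Our use of signed triangles follows [17], and the row-by-row comparison in the lower bound follows the idea of [19].

## 5 Proofs of asymptotic statements

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{L^q}$ for the norm of a random variable.

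### 5.1 Proofs of Lemmas 1 and 2

**Lemma 3 (concentration).** *Assume (I) and $n\ge D$. Then $\|\Sigma\|+\|\Sigma^{-1}\|\le C$ w.h.p., and $\mathbf E\|\Sigma\|^q\le C_q$ for every $q\ge1$. Every polynomial $f$ in the matrix entries satisfies*

$$\|f(\hat\Sigma)-\mathbf Ef(\hat\Sigma)\|_{L^q}\le C_qD^{-1/2}\,\big\|\,\|\nabla f(\hat\Sigma)\|_F\big\|_{L^{2q}}. \tag{6}$$

*The same holds for $\Sigma$.*

**Proof:** Let $A$ be the strictly lower triangular matrix with rows $\mathbf a_i$. Put $T=(I-A)^{-1}$ and $\Omega=\operatorname{diag}(w_i)$, so that $\Sigma=T\Omega T^{\top}$. A $\frac14$-net argument shows that every $m\times m$ block $A'$ of $A$ satisfies

$$\Pr(\|A'\|>t)\le2\cdot81^m e^{-Dt^2/(8\Lambda)}.$$

In particular, $\|A\|\le C$ w.h.p., $\|A\|$ has bounded moments, and $\mathbf E(1+\|A\|)^D\le e^{CD}$.

Split the indices into $B$ consecutive blocks of size at most $2D/B$. Let $A_b$ be the diagonal blocks and $T_b=(I-A_b)^{-1}$. Block inversion and $\|T_b\|\ge1$ give, by induction,

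$$\|T\|\le(1+\|A\|)^B\prod_b\|T_b\|.$$

For large constant $B$, we have $\|A_b\|\le\frac12$, and hence $\|T_b\|\le2$, outside an event of probability $e^{-cD}$. This proves the first claim, since $\Sigma^{-1}=(I-A)^\top\Omega^{-1}(I-A)$.

By nilpotency, $\|T_b\|\le(1+\|A\|)^{2D/B}$ always. For $B\ge4q$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbf E\|T_b\|^q\le2^q+e^{-cD/2+CqD/B}.$$

This is bounded once $B$ is large in terms of $q$. The $T_b$ are independent, so all moments of $\|T\|$ are bounded.

Finally, write $\hat\Sigma=T\Omega^{1/2}(YY^\top/n)\Omega^{1/2}T^\top$ with a standard Gaussian $D\times n$ matrix $Y$. Since $\mathrm dT=T\,\mathrm dA\,T$, the derivative of $\hat\Sigma$ with respect to all underlying standard Gaussians has norm at most

$$CD^{-1/2}\|T\|\|\hat\Sigma\|+C\|\Sigma\|\|Y\|/n.$$

Each $L^q$ norm of this expression is $O(D^{-1/2})$. Now (6) follows from Cauchy–Schwarz and the inequality $\|F-\mathbf EF\|_{L^q}\le C_q\|\,\|\nabla F\|\,\|_{L^q}$ for polynomials $F$ of a standard Gaussian vector [20]. $\Box$

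Changing the sign of one variable preserves the laws of $\Sigma$ and $\hat\Sigma$. Off-diagonal entries of their powers thus have mean zero. For $m\le3$ and distinct $j,k\le i$, (6) gives

$$\|(\Sigma_i^m)_{jk}\|_{L^q}+\|(\Sigma_i^m)_{jj}-\mathbf E(\Sigma_i^m)_{jj}\|_{L^q}\le C_qD^{-1/2}, \tag{7}$$

and likewise for $\hat\Sigma$.

**Proof of Lemma 1:** Boundedness follows from Lemma 3. By interlacing, $0\le\operatorname{tr}\Sigma_i^m-\operatorname{tr}\Sigma_{i-1}^m\le\|\Sigma\|^m$. This bounds the increments of $\tau_m$, and those of $\Pi$ and $H$ are explicit.

Let $\mathcal F_i$ be generated by $\mathbf a_1,\dots,\mathbf a_i$. The last column of $\Sigma_i$, without its diagonal entry, is $\mathbf u=\Sigma_{i-1}\mathbf a_i$. Hence

$$\mathbf u\mid\mathcal F_{i-1}\ \sim\ N\big(0,\tfrac{v_i}D\Sigma_{i-1}^2\big). \tag{8}$$

The leading $(i-1)\times(i-1)$ blocks of $\Sigma_i^2$ and $\Sigma_i^3$ are

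$$\Sigma_{i-1}^2+\mathbf u\mathbf u^\top\quad\text{and}\quad\Sigma_{i-1}^3+\Sigma_{i-1}\mathbf u\mathbf u^\top+\mathbf u\mathbf u^\top\Sigma_{i-1}+\Sigma_{ii}\mathbf u\mathbf u^\top.$$

Fix $j$ and put $m_a(i)=\mathbf E(\Sigma_i^a)_{jj}$. For $i>j$, (7) and (8) give

$$m_2(i)=\Big(1+\frac{v_i}D\Big)m_2(i-1),$$

$$m_3(i)=\Big(1+\frac{2v_i}D\Big)m_3(i-1)+\frac{v_iS_i}Dm_2(i-1)+O(D^{-3/2}).$$

Up to $O(D^{-1/2})$, the initial values are

$$m_2(j)=S_j^2+v_j\tau_2(j),\qquad m_3(j)=S_j^3+2v_jS_j\tau_2(j)+v_j\tau_3(j).$$

The first recursion yields $m_2(k-1)=S_jx_j\Pi_k+O(D^{-1/2})$, which is (2). By both recursions, the ratio $m_3(i)/(m_2(i)\Pi_{i+1})$ increases at step $i$ by $v_iS_i/(D\Pi_i)+O(D^{-3/2})$. Therefore

$$\frac{m_3(k-1)}{m_2(k-1)\Pi_k}=\gamma_j+H_k+O(D^{-1/2}). \tag{9}$$

By (8), $(\Sigma_i^2)_{jk}/\Pi_{i+1}$ is a martingale for $i\ge k$, and

$$\mathbf E[\Sigma_{jk}\Sigma_{jl}\Sigma_{kl}]=\frac{v_l\Pi_l}{D\,\Pi_{k+1}}\,\mathbf E[\Sigma_{jk}(\Sigma_k^2)_{jk}].$$

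Since $(\Sigma_k^2)_{jk}=(\Sigma_{k-1}^2\mathbf a_k)_j+\Sigma_{kk}\Sigma_{jk}$, the last expectation equals

$$\frac{v_k}D\big(m_3(k-1)+S_km_2(k-1)\big)+O(D^{-3/2}).$$

Inserting (2) and (9) gives (3). $\Box$

**Proof of Lemma 2:** The quantities $\Pi_i,H_i,\tau_m(i)$ depend only on parameters with index below $i$. Fix those parameters and $v_i$. Then $z_i$ increases in $w_i$ with derivative at least $c$. Moreover, $|\gamma_i-t|\le s$ forces a monic cubic in $S_i=w_i+v_i\tau_1(i)$ to have modulus at most $Cs$. This confines $S_i$ to within $Cs^{1/3}$ of a root.

By (II), the two events have conditional probabilities at most $Cs$ and $Cs^{1/3}$, given the earlier parameters. Apply Azuma's inequality with deviation $\varepsilon|I|$. A union bound over at most $d^2$ intervals and a bounded $\varepsilon$-grid of pairs $(t,s)$ completes the proof. $\Box$

### 5.2 Proof of Theorem 1

In this subsection, $K$ is the symmetric matrix with $K_{jk}=\sigma\sqrt{x_jy_k}$ for $j\le k$, where $\sigma\in[c,C]$. We write $N=Z-K$. The following deterministic conditions contain everything the algorithm needs. They allow its windows to depend on the data in any way.

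**Definition 2.** $Z$ is *$\varepsilon$-regular at scale $m_0\geq1$* if, for some such $\sigma$, every interval $I$ with $|I|\ge m_0$ and all $k,k'\in O$ satisfy:

- (R1) $|\sum_{l\in I}N_{kl}K_{k'l}|\le\varepsilon|I|$, and $|\sum_{l\in I}N_{kl}N_{k'l}|\le\varepsilon|I|$ if $k\ne k'$.
- (R2) $\sum_{l\in J}Z_{kl}^2\le C\sqrt{|J||I|}+\varepsilon|I|$ for every $J\subset I$.
- (R3) The first bound of Lemma 2 holds for all $t$ and all $s\ge\varepsilon$.

The constants $c,C$ here do not depend on $\varepsilon$.

**Lemma 4.** *If $n\ge C_\varepsilon D$, then w.h.p. $Z$ is $\varepsilon$-regular at scale $C_\varepsilon\log d$.*

**Proof:** Lemma 2 gives (R3). For the other conditions, first take $\sigma=1$ and replace $Z_{kl}$ by $\sqrt{\pi/2}\,|g_{kl}|$, where $g_{kl}=\Sigma_{kl}\sqrt{D/(S_kS_l)}$ for $k\ne l$ and $g_{kk}=0$.

Let $\mathcal G_i\in\mathcal F_i$ be the event that $\|\Sigma_i\|\le C$ and that all entries of $\Sigma_i^2$ are within $D^{-1/3}$ of their means. By Lemma 3 and (7) with $q=24$, all $\mathcal G_i$ hold w.h.p. On $\mathcal G_{i-1}$, equations (2) and (8) show that $(g_{il})_{l<i}$ is conditionally centered Gaussian. Its covariance matrix has norm at most $C$, diagonal entries $K_{il}^2+o(1)$ and off-diagonal entries $o(1)$. Below, each term revealed at step $i$ is understood to carry the indicator of $\mathcal G_{i-1}$.

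Conditioning successively on the steps $l>k$ and on step $k$ gives

$$\mathbf E\exp\Big(c\sum_{l\in J}g_{kl}^2\Big)\le e^{|J|}.$$

A union bound over $k$, $I$ and $J$ shows that w.h.p.

$$\sum_{l\in J}g_{kl}^2\le C|J|\log\frac{e|I|}{|J|}+C\log d.$$

This implies (R2).

For the second sum in (R1), let $k<k'$ and split it into three parts.

- The terms with $l>k'$ have conditional means $o(1)$ and uniformly subexponential conditional tails, given $\mathcal F_{l-1}$. By the martingale Bernstein inequality, their sum exceeds $\varepsilon|I|/3$ in modulus with probability at most $2e^{-c\varepsilon^2|I|}$.
- For $l<k'$, the weights $N_{kl}$ are $\mathcal F_{k'-1}$-measurable. Restrict to the event that their squares sum to at most $C|I|$, which (R2) implies. The sum is then a $C\sqrt{|I|}$-Lipschitz function of the standard Gaussian vector behind $\mathbf a_{k'}$, with conditional mean $o(|I|)$. Gaussian concentration gives the same tail bound.
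- The term $l=k'$, if present, is $O(\sqrt{|I|})$ by (R2).

The first sum in (R1) is handled in the same way, splitting at $k$. A union bound over at most $d^4$ choices of $k,k',I$ gives (R1).

To pass to the sample, condition on $\Sigma$ and on the $n$ values of $X_k$. Then

$$\hat\Sigma_{kl}=\frac{\hat\Sigma_{kk}}{\Sigma_{kk}}\Sigma_{kl}+\zeta_l,$$

where $\zeta$ is centered Gaussian with covariance of norm at most $\hat\Sigma_{kk}\|\Sigma\|/n$. By (7), w.h.p. all $\Sigma_{kk}$ and $\hat\Sigma_{kk}$ equal $S_k+o(1)$. Chi-square tail bounds then give, for all $k$ and all $|I|\ge\log d$,

$$\sum_{l\in I\setminus\{k\}}(\sqrt D\hat R_{kl}-g_{kl})^2\le\big(CD/n+o(1)\big)|I|.$$

By Cauchy–Schwarz, (R1) and (R2) carry over to the matrix with off-diagonal entries $\sqrt{\pi D/2}\,|\hat R_{kl}|$. They also show that its mean entry lies in $[c,C]$. Dividing by this mean gives $Z$ and determines $\sigma$. Starting from a smaller $\varepsilon$ absorbs all losses. $\Box$

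**Lemma 5 (ordering one window).** *For every $\delta>0$ there is $s>0$ such that the following holds with $\varepsilon=s^9$. Let $Z$ be $\varepsilon$-regular at scale $m_0$. Let $U$ be a subset of an interval $I$, with $u=|U|\ge\max(|I|/2,m_0/\varepsilon)$, and let $\rho$ be the true rank within $U$. Then the output $\hat\rho$ of* Order$(U,s)$, *or its reversal, satisfies:*

*(a) $\sum_{k\in U}|\hat\rho(k)-\rho(k)|\le\delta u^2$.*

*(b) $\max_{k\in U}|\hat\rho(k)-\rho(k)|\le\delta u$, provided $|U\triangle I'|\le\varepsilon u$ for some interval $I'\subset I$.*

**Proof:** Put $\lambda=s^3$, so that $\varepsilon=\lambda^3$. Denote rows restricted to $U$ by $K_k$, $N_k$ and $\hat K_k$, and set $e_k^2=\|\hat K_k-K_k\|^2/u$.

*Step 1: the mean of $e_k^2$ is at most $C\lambda$.* Gershgorin's theorem for $N_I^2$, with (R1) and (R2), gives

$$\|N_U\|^2\le\|N_I\|^2\le C|I|+\varepsilon|I|^2\le C\lambda^3u^2.$$

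Write $P^\perp$ for the projection complementary to $P$. For small $\lambda$,

$$\|K_UP^\perp\|\le2\lambda u,\qquad\hat K-K_U=N_UP-K_UP^\perp. \tag{10}$$

Since $\|Z_U\|_F^2\le Cu^2$, the rank of $P$ is at most $C/\lambda^2$. Thus $\|N_UP\|_F^2\le C\lambda u^2$.

Next split $U$ into $\lceil1/\lambda\rceil$ consecutive blocks of nearly equal size. Let $K'$ be $K_U$ with its diagonal blocks set to zero. The rows of $K'$ in any one block span at most two dimensions, so $K'$ has rank at most $C/\lambda$. Also,

$$\|K_U-K'\|\le C\lambda u,\qquad\|K_U-K'\|_F^2\le C\lambda u^2.$$

By (10), $\|K'P^\perp\|_F^2\le(C/\lambda)(C\lambda u)^2$. Hence $\|K_UP^\perp\|_F^2\le C\lambda u^2$, as required.

*Step 2: in case (b), every $e_k^2$ is at most $C\lambda$.* Apply (R1) on $I'$ and (R2) on $U\triangle I'$. The entries of $N_kZ_U$ are then bounded by $C\sqrt\varepsilon\,u$, except the $k$th, which is bounded by $Cu$. Consequently,

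$$\|N_kP\|^2\le\frac{\|N_kZ_U\|^2}{(\lambda u)^2}\le C\lambda u.$$

Choose an interval $J\subset I'$ of length $\lceil\lambda u\rceil$ that contains $k$ or, if $k\notin I'$, lies at the end of $I'$ nearest to $k$. By (R3), the lowest and highest thirds of $J$, ranked by $z$, have $z$-values separated by at least $c$. Each third has at least $|J|/4$ elements in $U$.

Average the vectors $(\sqrt{x_j},\sqrt{y_j})$ over these two subsets of $U$. The two averages form a basis of $\mathbb R^2$ with bounded condition number. Hence there are weights $\omega$, supported on $J\cap U$, with

$$\sum_j\omega_j(\sqrt{x_j},\sqrt{y_j})=(\sqrt{x_k},\sqrt{y_k}),\qquad|\omega_j|\le\frac C{\lambda u}.$$

The row $K_k-\omega^\top K_U$ has bounded entries. It vanishes at all indices that precede or follow the whole set $J\cup\{k\}$, which leaves at most $C\lambda u$ indices. By (10),

$$\|K_kP^\perp\|\le C\sqrt{\lambda u}+2\lambda u\|\omega\|\le C\sqrt{\lambda u}.$$

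*Step 3: counting tetrads.* For four distinct indices, $K_{jl}K_{kl'}-K_{jl'}K_{kl}$ vanishes if $l,l'$ both precede or both follow the pair $j,k$. Otherwise its modulus is at least $c|z_i-z_{i'}|$, where $i,i'$ are the middle two indices. This is the calculation of Section 2.1.

Fix $j$. By (R3), the fraction of triples $(k,l,l')$ for which two of the four $z$-values are within $Cs$ of each other is $O(s)$. By Markov's inequality and Step 1, the fraction for which one of the four entries of $\hat K$ is wrong by more than $cs$ is at most $C(e_j^2+\lambda)/s^2$. Every other tetrad is counted exactly when its true value is zero.

Put $\theta_j=\rho(j)/u$. We obtain

$$\frac1u\sum_k\Big|G_{jk}-\tfrac13-\kappa(\theta_j,\theta_k)\Big|\le C\Big(s+\frac{e_j^2}{s^2}\Big), \tag{11}$$

where

$$\kappa(\theta,\theta')=\min(\theta,\theta')^2+(1-\max(\theta,\theta'))^2-\tfrac13=\sum_{m\ge1}\frac{4\cos(m\pi\theta)\cos(m\pi\theta')}{m^2\pi^2}.$$

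*Step 4: the eigenvector.* Regard $(G_{jk}-\frac13)$ as a step kernel on $[0,1]^2$. Both kernels are bounded, so (11) and Step 1 show that their $L^2$ distance is at most $C\sqrt s$. The top eigenvalue $2/\pi^2$ of $\kappa$ is simple, with eigenfunction $\sqrt2\cos\pi\theta$.

The top eigenvalue and the normalized eigenfunction $\phi$ of the step kernel are therefore within $C\sqrt s$ of these, the latter in $L^2$ and up to sign. In case (b), the right side of (11) is $O(s)$ in every row. The eigenvalue equation and Cauchy–Schwarz then give

$$\max_j|\phi_j-\sqrt2\cos\pi\theta_j|\le C\sqrt s.$$

Since $\cos\pi\theta$ is strictly monotone on $[0,1]$, the mean rank error divided by $u$ tends to zero with $s$. In case (b), so does the maximal rank error divided by $u$. $\Box$

**Proof of Theorem 1:** Identify each variable with its true rank. Consider a call of Refine whose input satisfies $|\hat r(l)-l|\le m$ for all $l$.

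Each set $U$ lies within distance $m$ of its window $W$ and contains all of $W$ except at most $m$ points at either end. Thus $98m\le u\le102m$, and Lemma 5(a) applies for large $m$. For $l\in U$ we have $|o_W+\rho(l)-l|\le2m$. The correctly oriented output therefore has mean discrepancy from $\hat r$ at most $3m+\delta u$. Its reversal has mean discrepancy at least $u/2-1-3m-\delta u$. For $\delta\le1/500$, step 2 of Refine chooses correctly.

For the window chosen for $k$ in step 3, all variables assigned to the left of $W$ truly precede $k$, and all those assigned to its right truly follow $k$. Hence $o_W+\rho(k)=k$ exactly. After clipping, the new error at $k$ is at most

$$\min\{2m,\ |\hat\rho_W(k)-\rho(k)|\}.$$

Let $s_2$ correspond to $\delta_2=1/500$ in Lemma 5, and let $s_1$ correspond to a smaller $\delta_1$. After the first call in the loop, all errors are at most $2m$. Their sum over any interval of length $O(m)$ is at most $C\delta_1m^2$, because only boundedly many windows contribute.

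Now consider a window $W$ of the second call. A variable in $U\triangle W$ either lies within $\sqrt{\delta_1}\,m$ of an end of $W$ or has error at least $\sqrt{\delta_1}\,m$. So $|U\triangle W|\le C\sqrt{\delta_1}\,m$. Choose $\delta_1$ so small that this is at most $s_2^9u$. By Lemma 5(b), all errors after the second call are at most $204m/500<m/2$.

Apply Lemma 4 with $\varepsilon=\min(s_1,s_2)^9$, and choose $C_0$ such that $C_0\log d\ge m_0/\varepsilon$. By Lemma 5(b), the initial ranking has error at most $d/500$ relative to the true order or to its reversal. The argument above is symmetric in these two cases, and each pass of the loop halves the error bound. The final sorting at most doubles it. The running time is polynomial, since there are $O(d)$ calls of Order. $\Box$

### 5.3 Proofs of Theorem 2 and Corollary 1

Let $\hat r_+$ be the accurate one of the two candidate rankings and $\hat r_-$ its reversal. Let $\bar x$ be the mean of $x$ over the true first fifth, and $\bar y$ the mean of $y$ over the true last fifth. We write $\hat x,\hat y$ for the estimates computed from $\hat r_+$. Passing to $\hat r_-$ exchanges them.

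**Lemma 6.** *On the ranks between $0.22d$ and $0.78d$, there is a deterministic vector $x^*$ with*

$$\|\hat x-x^*\|=O_P(1),\qquad\max_j|\hat x_j-x_j^*|=o_P(1),\qquad x_j^*=x_j/\bar x+O(D^{-1/2}+D/n).$$

*The same holds for $\hat y$, with $y_j/\bar y$ in place of $x_j/\bar x$.*

**Proof:** Put $f_{jl}=D\hat\Sigma_{jl}^2/(S_jS_l)$. By (2), $\mathbf Ef_{jl}=x_jy_l+O(D^{-1/2}+D/n)$ for $j<l$. By (6) and (7), the mean of $f_{jl}$ over $l$ in a fixed fifth not containing $j$ fluctuates by $O(d^{-1/2})$ in every $L^q$. The same bound holds for averages of such means.

On the event $\min_l\hat\Sigma_{ll}\ge c$, replacing $f_{jl}$ by $D\hat R_{jl}^2$ costs $O(D^{-1/2})$ in every $L^q$. Replacing a true fifth by the estimated one changes $O(\log d)$ terms per row. By (7), all terms are at most $d^{1/4}$ w.h.p., so this costs $o(d^{-1/2})$.

Define $x_j^*$ by the formula for $\hat x_j$, using the true fifths and $\mathbf Ef$ in place of $\hat R^2$. On an event of high probability, $\hat x_j-x^*_j$ is $O(d^{-1/2})$ in every $L^q$. This gives all claims. $\Box$

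**Proof of Theorem 2(a):** By Lemma 6, up to errors $o_P(1)+O(D/n)$,

$$\Gamma(\hat r_+)=\frac{\bar y^2}{\bar x}\operatorname*{mean}_{\text{parts}}\operatorname{cov}\Big(z,\frac Sy\Big),\qquad\Gamma(\hat r_-)=\frac{\bar x^2}{\bar y}\operatorname*{mean}_{\text{parts}}\operatorname{cov}\Big(\frac1z,\frac Sx\Big),$$

where the parts now refer to the true order. Equation (4) gives

$$\frac{S_j}{y_j}=\Pi_jz_j-\frac{\tau_2(j)}{\Pi_j},\qquad\frac{S_j}{x_j}=\Pi_j-\frac{\tau_2(j)}{\Pi_j}\cdot\frac1{z_j}.$$

Suppose a part spans $\ell$ indices of the full system. Within it, $\Pi_j$ and $\tau_2(j)$ vary by $O(\ell/D)$, and the variance of $z$ is at least $c$ by Lemma 2. The first covariance is thus at least $c-C\ell/D$, and the second is at most $C\ell/D$.

The spans sum to at most $D$. Up to the stated errors, $\Gamma(\hat r_+)\ge c-C/M$ and $\Gamma(\hat r_-)\le C/M$. Large constants $M$ and $n/D$ give the claim. $\Box$

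For part (b), the weights in the triangle sums depend on the same data as the triangles. The next lemma shows that this dependence is harmless.

**Lemma 7.** *Let $J_1,J_2,J_3\subset O$ be fixed disjoint sets. Let $V$ be the trilinear form with coefficients $V_{jkl}=\hat\Sigma_{jk}\hat\Sigma_{jl}\hat\Sigma_{kl}$ on $J_1\times J_2\times J_3$. Let $\alpha_a\in\mathbb R^{J_a}$ be deterministic with bounded entries, and let $\hat\alpha_a$ be arbitrary random vectors with $\|\hat\alpha_a-\alpha_a\|=O_P(1)$. If $n\ge D$ and $D=o(d^3)$, then*

$$V(\hat\alpha_1,\hat\alpha_2,\hat\alpha_3)=\mathbf EV(\alpha_1,\alpha_2,\alpha_3)+o_P(d^3/D^2).$$

*Moreover, $D^2\,\mathbf EV_{jkl}$ differs from the left side of (3) by $O(D/n)$.*

**Proof:** Given $\Sigma$, the bias of $V_{jkl}$ consists of three terms of the form $\Sigma_{kl}(\Sigma_{jj}\Sigma_{kl}+\Sigma_{jk}\Sigma_{jl})/n$ and a third cumulant of size $O(\|\Sigma\|^3/n^2)$. With (7), this proves the last claim.

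Contract $V-\mathbf EV$ with the deterministic vectors in $m$ of its three arguments. We claim that each remaining entry has second moment at most $Cd^m/D^3$.

For $m=0$, this follows from (7). For larger $m$, consider

$$Q_{jk}=\sum_l\alpha_{3,l}\hat\Sigma_{jl}\hat\Sigma_{kl}.$$

It has mean zero by sign symmetry, so (6) and (7) give $\|Q_{jk}\|_{L^q}\le C_q\sqrt d/D$. The analogous sums over $j$ or $k$ obey the same bound.

- For $m=1$, the uncentered entry is $\hat\Sigma_{jk}Q_{jk}$, and the claim follows.
- For $m=2$, the gradient has $O(d)$ entries of size $\sqrt d/D$ and $O(d^2)$ entries of size $1/D$. Its norm is $O(d/D)$ in every $L^q$, and (6) applies.
- For $m=3$, the gradient has $O(d^2)$ entries of size $\sqrt d/D$, and (6) applies again.

Every such contraction therefore has Frobenius norm $O_P((d/D)^{3/2})$. Expand $\hat\alpha_a=\alpha_a+(\hat\alpha_a-\alpha_a)$. By Cauchy–Schwarz,

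$$(V-\mathbf EV)(\hat\alpha_1,\hat\alpha_2,\hat\alpha_3)=O_P\big((d/D)^{3/2}\big).$$

The entries of $\mathbf EV$ are $O(D^{-2})$, so replacing its arguments costs $O_P(d^{5/2}/D^2)$. Both errors are $o_P(d^3/D^2)$. $\Box$

**Proof of Theorem 2(b):** For fixed $h$, only boundedly many $\chi$ contribute to $\Delta$, w.h.p. Each triangle sum in $\Delta$ has the form of Lemma 7, with weights $\chi\psi_1/\hat\Sigma_{jj}$ (or $\psi_1/\hat\Sigma_{jj}$), $\psi_2/\hat\Sigma_{kk}$ and $\psi_3/\hat\Sigma_{ll}$. For the sets $J_a$ we take slight enlargements of the supports of the $\psi_a$ in the true order.

The weights are Lipschitz functions of $\hat r/d$, $\hat x$, $\hat y$ and the diagonal of $\hat\Sigma$. By Theorem 1, Lemma 6 and (7), these vectors are within Euclidean distance $O_P(1)$ of deterministic ones. We may thus evaluate $\Delta$ using (3), with error $o_P(1)+C_hD/n$. The denominators have the required order because $\gamma_j+\gamma_k'\ge c$.

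For $\hat r_-$, the variable weighted by $\psi_1$ is the last of its triangle. By (3), its triangle sum is proportional to its effect factor. So is the estimate with which it is compared, since reversal exchanges $\hat x$ and $\hat y$. The main term of $\Delta(\hat r_-)$ is therefore zero.

For $\hat r_+$, let $p_j$ be the probability weights proportional to $\psi_1(j)x_j$, and let $\bar\gamma=\sum_jp_j\gamma_j$. Let $\bar\gamma'$ be the mean of $\gamma'_k$ with weights proportional to $\psi_2(k)y_k$. The main term is

$$\frac1{\bar\gamma+\bar\gamma'}\sum_\chi\Big|\sum_j\chi_jp_j(\gamma_j-\bar\gamma)\Big|,\qquad\chi_j=\chi\Big(\frac{r(j)}d,\frac{x_j}{\bar x},\frac{y_j}{\bar y}\Big). \tag{12}$$

By Lemma 2, $\sum_jp_j|\gamma_j-\bar\gamma|\ge c$. Each $\chi$ is supported on a slab of $O(hd)$ ranks. If this slab spans $\ell$ indices of the full system, (5) bounds the oscillation of $\gamma$ on the support of $\chi$ by $C(h+\ell/D)$. Each slab has $p$-mass $O(h)$, and the spans of the distinct slabs sum to at most $2D$.

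Moving the absolute value inside the inner sum thus changes (12) by $O(h)$. Hence (12) is at least $c-Ch$. We first choose $h$ small and then $n/D$ large. $\Box$

**Proof of Corollary 1:** Let $m=C\log d$ bound the error in Theorem 2(a). Regress $X_i$ on $J=\{j\in O:\hat r(j)<\hat r(i)-2m\}$. All these variables precede $X_i$. The set $J'$ of omitted predecessors lies in a fixed set of size at most $D-d+4m$. So w.h.p., for all $i\in O$,

$$\|\mathbf a_{i,J'}\|^2\le C(D-d+\log d)/D.$$

The population regression vector is $\mathbf a_{i,J}+\Sigma_{JJ}^{-1}\Sigma_{JJ'}\mathbf a_{i,J'}$. By Lemma 3, it is within $C\|\mathbf a_{i,J'}\|$ of $\mathbf a_i$. The standard Gaussian bound $\|\hat\Sigma_{OO}-\Sigma_{OO}\|\le C\sqrt{d/n}$ controls the sampling error for all $J$ at once. $\Box$

### 5.4 Proof of Theorem 3

In both parts, the last $d$ variables are observed.

**Part (a).** Let $v_i=1$ and let $w_i$ be uniform on $[1,2]$. For a given order, the change of variables from $(\mathbf a_i,w_i)_i$ to $\Sigma$ shows that $\Sigma$ has density proportional to

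$$\prod_i\frac{\mathbf 1\{1\le w_i\le2\}\,e^{-D\|\mathbf a_i\|^2/2}}{\det\Sigma_{i-1}}. \tag{13}$$

Here $\mathbf a_i$ and $w_i$ are obtained by regression in that order. The normalizing constant does not depend on the order.

Draw $\Sigma$ from the true order, and evaluate (13) after moving an observed $X_j$ behind $X_{j+1},\dots,X_{j+\ell}$, where $1\le\ell\le\log d$. Let $\mathbf a_k^-$ be $\mathbf a_k$ with its $j$th entry $A_{kj}$ set to zero. Let $\mathbf b_i$ and $\sigma_i^2$ be the coefficients and residual variance in the regression of $X_j$ on the other variables preceding $X_i$. The $j$th row of $\Sigma_{i-1}^{-1}$ gives

$$\sigma_i^{-2}=\frac1{w_j}+\sum_{j<k<i}\frac{A_{kj}^2}{w_k},\qquad\mathbf b_i=\sigma_i^2\Big(\frac{\mathbf a_j}{w_j}+\zeta_i\Big),\qquad\zeta_i=\sum_{j<k<i}\frac{A_{kj}}{w_k}(\mathbf e_k-\mathbf a_k^-),$$

where $\mathbf e_k$ is the $k$th unit vector. For $j<i\le j+\ell$, the new parameters are

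$$\mathbf a_i'=\mathbf a_i^-+A_{ij}\mathbf b_i,\qquad w_i'=w_i+A_{ij}^2\sigma_i^2.$$

For the moved variable, they are $\mathbf a_j'=\mathbf b_{j+\ell+1}$ and $w_j'=\sigma^2_{j+\ell+1}$. All other factors in (13) are unchanged.

Independence of the entries of $A$ gives $\mathbf E\|\zeta_i\|^2\le C\ell/D$ and $\mathbf E\langle\mathbf a_j,\zeta_i\rangle^2\le C\ell/D^2$. Also, $\mathbf b_i$ is independent of $\mathbf a_i$. Expanding the squares yields

$$\sum_{i=j}^{j+\ell}\mathbf E\,\big|\|\mathbf a_i'\|^2-\|\mathbf a_i\|^2\big|\le C\ell/D.$$

With probability $1-O(\ell/D)$, all $w_i'$ remain in $[1,2]$. On this event, each of the $\ell$ affected determinants changes by a factor $w_i/\sigma_{i+1}^2\in[\frac12,2]$. By Markov's inequality, there is a constant $C_1\geq1$ such that the true density exceeds $e^{C_1\ell}$ times the new one with probability at most $1/4$.

Fix a reference order with law $P_0$, and choose $B=\lfloor d/(\ell+1)\rfloor$ disjoint blocks of $\ell+1$ consecutive observed variables. Let $P_b$ be the law for the order in which the last variable of block $b$ is moved to the front of that block. For any estimator, the events $\mathcal E_b$ that $\operatorname{err}_\pm<\ell/2$ relative to order $b$ are disjoint. The density bound gives

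$$\frac1B\sum_bP_b(\mathcal E_b)\le\frac14+\frac{e^{C_1\ell}}B\sum_bP_0(\mathcal E_b)\le\frac14+\frac{e^{C_1\ell}}B.$$

Take $\ell=\lfloor(\log d)/(2C_1)\rfloor$ and average over the reference order. $\Box$

**Part (b).** Give the hidden variables $v_i=w_i=1$, and put $\tau_m=\tau_m(D-d+1)$. These numbers depend only on the hidden variables and are bounded by absolute constants. Let $b=1/(4(1+\tau_1+\tau_2))$. For observed $i$, draw $(\alpha_i,\beta_i)$ independently and uniformly from $[1,2]^2$, and set

$$s_i=\alpha_i-b\tau_2\beta_i,\qquad v_i=b\beta_is_i,\qquad w_i=s_i-v_i\tau_1.$$

Then $s_i\in[\frac12,2]$ and $w_i\in[\frac14,2]$. The density of $(v_i,w_i)$ equals $1/(bs_i)$ on its support, so Postulate 1 holds with an absolute $\Lambda$. At fixed $v_i$, the support consists of at most two intervals. Shifting $w_i$ by $v_i\delta$ therefore changes the law by at most $C|\delta|$ in total variation.

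At observed step $i$, reveal $v_i$, $\Sigma_{ii}$ and $(\Sigma_{ij})_{j\in O,\,j<i}$. Call the resulting law $P$. Define a reference law $Q$ by drawing $(v_i,\Sigma_{ii})$ as $(v_i,s_i)$, and then drawing independently

$$\Sigma_{ij}\sim N\Big(0,\frac{v_i}D(\Sigma_{jj}^2+v_j\tau_2)\Big).$$

Under $Q$, given all $(\alpha_i,\beta_i)$, the normalized entries $R_{ij}$ with $j<i$ are independent $N(0,b\alpha_j\beta_i/D)$. Reversing the order merely exchanges the roles of $\alpha$ and $\beta$. The law of $R$ under $Q$ is thus invariant under reversal. No ranking is within $d/3$ of both an order and its reversal, so under $Q$ every estimator succeeds with probability at most $1/2$.

It remains to show that $P$ and $Q$ are close. Let $h_i^2$ be the squared Hellinger distance between their conditional laws at step $i$. By convexity, we may bound $\mathbf E_Ph_i^2$ after conditioning on the entire past, including the hidden variables.

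Write $\mathbf a_i=\sqrt{v_i/D}\,\mathbf g$ with standard Gaussian $\mathbf g$. Then

$$\Sigma_{ii}=s_i+v_i\delta,\qquad\delta=\mathbf g^\top\Sigma_{i-1}\mathbf g/D-\tau_1.$$

Lemma 1 and (7) give $\mathbf E|\delta|\le C(D^{-1/2}+d/D)\le CD^{-1/2}$. The off-diagonal row does not depend on $w_i$. By the shift bound, replacing $\Sigma_{ii}$ by $s_i$ costs $O(D^{-1/2})$ in expected total variation, and hence in expected squared Hellinger distance.

After this replacement, the two rows are centered Gaussian. Up to the common factor $v_i/D$, their covariance matrices are the observed block of $\Sigma_{i-1}^2$ and $\operatorname{diag}(\Sigma_{jj}^2+v_j\tau_2)$. By Lemma 1 and (7), corresponding entries differ by $O(D^{-1/2})$ in $L^2$. The second matrix is bounded below by $cI$, so the squared Hellinger distance is at most $C$ times the squared Frobenius distance. Altogether,

$$\sum_i\mathbf E_Ph_i^2\le C\Big(\frac d{\sqrt D}+\frac{d^3}D\Big)\longrightarrow0.$$

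Let $L_i$ be the conditional likelihood ratio of $Q$ to $P$ at step $i$, and let $\xi_i=\sqrt{L_i}-1$. Under $P$, the variable $\xi_i$ has conditional mean $-h_i^2/2$ and conditional second moment at most $h_i^2$. Hence $\sum_i\xi_i$ and $\sum_i\xi_i^2$ tend to zero in probability, and $\prod_iL_i\to1$ in probability. The total variation distance $\mathbf E_P(1-\prod_iL_i)_+$ therefore tends to zero. $\Box$

## 6 Discussion

Generic orientation was introduced in [2] to measure how much confounding distorts a regression whose causal direction is known. Under Postulate 1, the same principle recovers the direction between almost all pairs of observed variables. Hidden variables do not prevent this, because each of them rescales the expected squared covariances by factors that preserve their product form.

The results concern dense systems with weak individual coefficients. Correlations have size $D^{-1/2}$, and the guarantees require a sample size proportional to the whole system, including its hidden part. The constants in the proofs are large, and we have not tested the method on data. Theorem 3 gives worst-case limits, so particular models may reveal their direction beyond $D\asymp d^3$. The behavior at this threshold, and the extension to sparse systems with strong coefficients, are not settled here.

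## References

[1] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search.* Springer, 1993.

[2] D. Janzing, B. Schölkopf. Detecting confounding in multivariate linear models via spectral analysis. arXiv:1704.01430, 2017.

[3] D. Janzing, B. Schölkopf. Detecting non-causal artifacts in multivariate linear regression models. ICML, 2018.

[4] L. Rendsburg, L. C. Vankadara, D. Ghoshdastidar, U. von Luxburg. A consistent estimator for confounding strength. *Math. Stat. Learn.* 7, 2024.

[5] D. Janzing, P. Hoyer, B. Schölkopf. Telling cause from effect based on high-dimensional observations. ICML, 2010.

[6] J. Zscheischler, D. Janzing, K. Zhang. Testing whether linear equations are causal: a free probability theory approach. UAI, 2011.

[7] S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.

[8] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 2014.

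[9] A. Reisach, M. Tami, C. Seiler, A. Chambaz, S. Weichwald. A scale-invariant sorting criterion to find a causal order in additive noise models. NeurIPS, 2023.

[10] W. Ormaniec, S. Sussex, L. Lorch, B. Schölkopf, A. Krause. Standardizing structural causal models. ICLR, 2025.

[11] E. Jahn, D. Janzing. Evaluating bivariate causal statements based on mutual compatibility. ICML, 2026; arXiv:2606.00278.

[12] D. Geiger, D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Ann. Statist.* 30, 2002.

[13] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 2015.

[14] J. Atkins, E. Boman, B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.* 28, 1998.

[15] M. Braverman, E. Mossel. Noisy sorting without resampling. SODA, 2008.

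[16] B. Geissmann, S. Leucci, C.-H. Liu, P. Penna. Sorting with recurrent comparison errors. ISAAC, 2017.

[17] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49, 2016.

[18] T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 2015.

[19] S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, Springer, 1986.
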